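\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CB}{\mathbf{C}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\lay}{\mathbin{*_{\mathrm{lay}}}}
\setlist{itemsep=1pt,topsep=3pt}

\title{On the Joint Satisfiability of the Postulates for\\ Multi-Agent Belief Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether one operator on a single Kripke model can meet all of the multi-agent AGM, Darwiche--Pearl and Independence postulates of Thielscher and Son, assuming that agents have consistent beliefs and that new beliefs are satisfiable. For revision by first-degree beliefs on arbitrary Kripke models, we give an explicit operator that meets them, leaves the facts unchanged, and depends only on the belief set. We then admit nested and common beliefs as inputs and determine exactly when such an operator exists. This classification covers finite K, KD, K45 and KD45 models over a finite vocabulary of at least two propositions; the inputs of an introspective agent must not speak directly about her own beliefs. The answer depends on the number of agents. On KD models, one agent suffices for inputs of bounded depth, two are necessary and sufficient for unbounded depth, and three once common belief is allowed. In the same setting, finite event models can meet the postulates exactly when the models are serial and the input depth is bounded, the case of a single introspective agent excepted.
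\end{abstract}

\section{Introduction}

An epistemic planner keeps the beliefs of a group of agents in one pointed Kripke model and transforms this model whenever an agent acts or learns something. If what an agent learns contradicts what she believed, the model has to be revised, and a plan may contain many such steps. Planners also replace models by smaller bisimilar ones. The outcome of a revision should therefore depend only on the beliefs that a model encodes. We call an operator with this property \emph{invariant}.

For one agent, the usual requirements on revision are the AGM postulates \citep{AGM}, the DP postulates for iteration \citep{DP}, and Independence \citep{BM,JT}. \citet{FL} showed that the second DP postulate contradicts AGM if the state of the agent is merely a propositional theory. Which richer sets of states support which single-agent operators has been studied by \citet{SKP22,SKP26} and \citet{ST}.

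For several agents, one can add plausibility relations to the model \citep{BS}, or revise sets of models or formulas \citep{Aucher,Huang}. On plain Kripke models, \citet{CKLM} treat one-shot private revision and \citet{BZ} treat contraction. The closest work is by \citet{TS}, who formulate all of the above postulates for a single Kripke model and first-degree inputs, that is, beliefs of one agent about the facts. Their full-meet operator misses DP2 and Independence, and their first event model operator obtains DP1 and DP2 only under side conditions. Their Theorem~5 asserts that a second event model operator satisfies every postulate for conjunctions of literals, but that operator violates Vacuity (Section~\ref{sec:event}). To our knowledge, then, no operator has been shown to satisfy the full list. They also leave the treatment of higher-degree and common beliefs to future work.

In this paper, \emph{we construct invariant operators that satisfy all of these postulates, and we determine for finite models how far the inputs can be extended beyond first-degree beliefs}. Throughout, agents have consistent beliefs, inputs are satisfiable, and revision does not change the facts. We begin with an explicit operator for first-degree inputs on arbitrary models. Our main result, Theorem~\ref{th:main}, is the classification in Table~\ref{tab:main}. Its negative half needs only the original postulates, which compare first-degree beliefs. Its positive half holds even if the beliefs of the revising agent are compared on the whole input language. Finally, we identify the cases in which the operator can be given by finite event models.

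\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & first-degree & bounded depth & any depth & with common belief\\
Models & $\Lang^0$ & $\Lang^k$, $k\ge1$ & $\Lang^\omega$ & $\Lang^C$\\
\midrule
\textsf{K}    & $1$ & $3^\dagger$ & $3^\dagger$ & $3^\dagger$\\
\textsf{K45}  & $2$ & $3^\dagger$ & $3^\dagger$ & $3^\dagger$\\
\textsf{KD}   & $1$ & $1$ & $2^\dagger$ & $3^\dagger$\\
\textsf{KD45} & $2$ & $2$ & $2^\dagger$ & $3^\dagger$\\
\bottomrule
\end{tabular}
\caption{The number of agents from which on an invariant operator satisfying all postulates exists, for finite models, a finite vocabulary of at least two propositions, and inputs as in Section~\ref{sec:basic}. A dagger means that every such operator sometimes changes the higher-degree beliefs of an agent who is not revising.}
\label{tab:main}
\end{table}

\section{Background}

We first fix the logical notation and recall the postulates.

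\paragraph{Dynamic Epistemic Reasoning}
Let $\Ag$ be a set of $n\ge1$ agents and $\Prop$ a set of propositions. The language $\Lang^\omega$ is built from $\Prop$ with the Boolean connectives and the operators $\B_x$ for $x\in\Ag$. The \emph{depth} of a formula is its maximal nesting of these operators, and $\Lang^k$ consists of the formulas of depth at most $k$. Thus $\Lang^0$ is the set of proposition formulas. The language $\Lang^C$ has in addition the common belief operator $\CB$.

In a Kripke structure $M=\langle W,\{R_x\}_{x\in\Ag},\pi\rangle$, a world $u$ has a valuation $\pi(u)\subseteq\Prop$ and a set $R_x(u)$ of \emph{$x$-successors}. The formula $\B_x\chi$ holds at $u$ if $\chi$ holds throughout $R_x(u)$, and $\CB\chi$ holds if $\chi$ holds at every world reachable from $u$ in one or more steps. A structure is \emph{serial} if no $R_x(u)$ is empty. It is \emph{introspective} if $v\in R_x(u)$ implies $R_x(v)=R_x(u)$. The classes \textsf{K}, \textsf{KD}, \textsf{K45} and \textsf{KD45} consist of all, the serial, the introspective, and the serial introspective structures, respectively.

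\emph{Except in Section~\ref{sec:layer}, we fix one of these classes, all structures are finite, and $\Prop$ is finite with $|\Prop|\ge2$.} Validity ($\vdash$) and satisfiability refer to the structures under consideration. For finite $\Prop$, we identify a valuation with the conjunction of its literals. We use three standard facts \citep{BRV}. Bisimilar worlds agree on $\Lang^C$. Worlds of finite structures that agree on $\Lang^\omega$ are bisimilar (the Hennessy--Milner theorem). For finite $\Prop$, each $\Lang^k$ is finite up to equivalence.

\paragraph{Postulates for Multi-agent Belief Revision (MBR)}
We write $K$ for a pointed structure $(M,s)$, call $s$ its \emph{true world}, and write $\chi\in K$ if $\chi$ holds at $s$. The $x$-successors of $K$ are those of $s$. The \emph{belief set} of $K$ is $\{\chi\in\Lang^\omega\mid\chi\in K\}$, and $K\equiv K'$ means that the belief sets are equal.

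\citet{TS} write $K\subseteq K'$ if every \emph{first-degree belief} in $K$, that is, every $\B_x\chi\in K$ with $\chi\in\Lang^0$, is in $K'$. They write $K\doteq K'$ for inclusion in both directions. The postulates consult only the first-degree beliefs of their expansion $K+\B_a\varphi$, and these are given by
\begin{equation}\label{eq:exp}
\B_a\chi\in K+\B_a\varphi \iff \B_a(\varphi\to\chi)\in K,\qquad
\B_x\chi\in K+\B_a\varphi \iff \B_x\chi\in K\quad(x\ne a).
\end{equation}
By \emph{the postulates} we mean their complete list:
\begin{itemize}
\item \emph{Closure}: the belief set of $K*\B_a\varphi$ is deductively closed.
\item \emph{Success}: $\B_a\varphi\in K*\B_a\varphi$.
\item \emph{Inclusion}: $K*\B_a\varphi\subseteq K+\B_a\varphi$.
\item \emph{Vacuity}: if $\B_a\neg\varphi\notin K$ then $K+\B_a\varphi\subseteq K*\B_a\varphi$.
\item \emph{Consistency 1}: if $\varphi$ is satisfiable then $\B_a\bot\notin K*\B_a\varphi$.
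\item \emph{Consistency 2}: if $\varphi$ is satisfiable and $\B_b\bot\notin K$ then $\B_b\bot\notin K*\B_a\varphi$.
\item \emph{Extensionality}: if $\vdash\B_a\varphi\leftrightarrow\B_b\psi$ then $K*\B_a\varphi\equiv K*\B_b\psi$.
\item \emph{Superexpansion}: $K*\B_a(\varphi\wedge\psi)\subseteq(K*\B_a\varphi)+\B_a\psi$.
\item \emph{Subexpansion}: if $\B_a\neg\psi\notin K*\B_a\varphi$ then $(K*\B_a\varphi)+\B_a\psi\subseteq K*\B_a(\varphi\wedge\psi)$.
\item \textbf{DP1}: if $\vdash\B_b\psi\to\B_a\varphi$ then $(K*\B_a\varphi)*\B_b\psi\doteq K*\B_b\psi$.
\item \textbf{DP2}: if $\vdash\B_b\psi\to\B_a\neg\varphi$ then $(K*\B_a\varphi)*\B_b\psi\doteq K*\B_b\psi$.
\item \textbf{DP3}: if $\B_a\varphi\in K*\B_b\psi$ then $\B_a\varphi\in(K*\B_a\varphi)*\B_b\psi$.
\item \textbf{DP4}: if $\B_a\neg\varphi\notin K*\B_b\psi$ then $\B_a\neg\varphi\notin(K*\B_a\varphi)*\B_b\psi$.
\item \textbf{IN} (Independence): if $\B_a\neg\varphi\notin K*\B_b\psi$ then $\B_a\varphi\in(K*\B_a\varphi)*\B_b\psi$.
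\end{itemize}

\section{MBR with Nested Beliefs --- Basic Concepts}\label{sec:basic}

This section extends the framework to nested inputs and prepares our constructions. Its three lemmas are proved in the appendix.

\paragraph{States and inputs}
A \emph{state} is a pointed structure of the class in which every agent has a successor at the true world, and so has consistent beliefs.

Let $O_a=\Ag\setminus\{a\}$ for the classes \textsf{K45} and \textsf{KD45}, and $O_a=\Ag$ otherwise. Hence $O_a=\emptyset$ only for a single introspective agent. An \emph{$a$-formula} is a Boolean combination of propositions and formulas $\B_x\chi$ with $x\in O_a$ and $\chi$ arbitrary. In \textsf{K} and \textsf{KD} every formula is equivalent to an $a$-formula, since $\CB\chi$ is equivalent to $\bigwedge_x\B_x(\chi\wedge\CB\chi)$. In the introspective classes, these are the formulas that are objective for $a$ in the sense of \citet{HL}; \citet{Aucher} restricts inputs similarly. Some restriction is needed there, as no consistent introspective agent $a$ can believe $p\wedge\neg\B_ap$.

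The \emph{input language} $\Lambda$ is one of $\Lang^k$, $\Lang^\omega$, $\Lang^C$. An \emph{input} is a formula $\B_a\varphi$ in which $\varphi$ is a satisfiable $a$-formula of $\Lambda$. The setting of \citet{TS} is the class \textsf{K} with $\Lambda=\Lang^0$.

With two or more agents, the postulates force us to exclude inconsistency. Suppose that $\B_a\bot\in K$ and $\B_b\bot\notin K$. Vacuity gives $\B_a\bot\in K*\B_b\top$, whereas Consistency~1 and~2 give $\B_a\bot\notin(K*\B_a\top)*\B_b\top$. This contradicts DP1. By Success and Inclusion, revising a state by $\B_a\bot$ would produce just such a $K$.

\paragraph{Operators}
An \emph{operator for $\Lambda$} maps each state and input to a state whose true world has the same valuation as before. The postulates are required whenever all revisions in them are by inputs. An operator is \emph{invariant} if $K\equiv K'$ implies $K*\B_a\varphi\equiv K'*\B_a\varphi$. On finite structures this says that it respects bisimilarity. It is \emph{private} if $K$ and $K*\B_a\varphi$ agree on all $\B_x\chi$ with $x\neq a$ and $\chi\in\Lang^C$.

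\paragraph{Expansion and subset relation}
We adopt \eqref{eq:exp} as the definition of expansion for nested formulas too. By default, $\subseteq$ still compares first-degree beliefs only. For a language $\Gamma$, an operator satisfies the postulates \emph{$\Gamma$-strongly} if they hold when $\subseteq$ compares all $\B_x\chi$ such that $\chi$ is an $x$-formula and
\begin{itemize}
\item $\chi\in\Lambda$, if $x$ is the agent who revises last in the postulate;
\item $\chi\in\Gamma$, if $x$ is any other agent.
\end{itemize}
Since $\subseteq$ occurs only in conclusions, the strong form implies the default one.

\paragraph{Types and views}
The \emph{$\Gamma$-type} of a world for agent $a$ is the set of $a$-formulas of $\Gamma$ that hold there. The $\Lang^0$-types can be identified with the valuations. There are finitely many $\Lang^k$-types, and each is defined by one formula. An \emph{$a$-view} is an $\Lang^\omega$-type for $a$. Since structures are finite, there are at most countably many views. Let $S_x(K)$ be the set of $x$-views of the $x$-successors of $K$.

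\begin{lemma}\label{lem:views}
\begin{enumerate}[label=(\roman*)]
\item For every valuation $\nu$ and all finite non-empty sets $S_x$ of $x$-views, there is a state $K$ with true valuation $\nu$ and $S_x(K)=S_x$ for all $x$.
\item Let $\Gamma$ be $\Lang^k$ or $\Lang^\omega$. The $x$-successors of two states have the same set of $\Gamma$-types for $x$ iff the states agree on all $\B_x\chi$ with $\chi\in\Gamma$.
\item If $S_x(K)=S_x(K')$, then each $x$-successor of either state is bisimilar to one of the other. Moreover, the $a$-view of a world determines its $\Lang^C$-type for $a$.
\end{enumerate}
\end{lemma}

Up to $\equiv$, a state is therefore a valuation together with freely chosen sets $S_x$. We fix one state for each such choice, so that we can speak of replacing $S_a(K)$ by another set. An operator is private iff it leaves $S_x$ unchanged for $x\ne a$. We identify $\Lang^C$-types with views.

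The next lemma provides room for storing information beyond a given depth.

\begin{lemma}\label{lem:room}
Suppose that $O_a\ne\emptyset$, and that $k=0$ or the class is serial. Then every $\Lang^k$-type for $a$ is contained in infinitely many $a$-views.
\end{lemma}

\paragraph{Rankings}
Fix $\Lambda$ and an agent $a$, and let $[\varphi]$ be the set of $\Lambda$-types for $a$ that contain $\varphi$. A \emph{ranking} is a total preorder $\rho$ on these types in which every non-empty $[\varphi]$ has a non-empty set $\min_\rho\varphi$ of least elements. Following \citet{KM}, we call $\rho$ \emph{faithful} to $K$ if, for all $a$-formulas $\chi\in\Lambda$,
\[ \B_a\chi\in K\iff\textstyle\min_\rho\top\subseteq[\chi]. \]
This holds in particular if $\min_\rho\top$ is the set of types of the $a$-successors of $K$.

The preorder $\rho\circ\varphi$ arises from $\rho$ in two steps. First, every class of tied types is split so that its members in $[\varphi]$ precede the rest. Second, $\min_\rho\varphi$ is moved to the front. This is the \emph{restrained revision} of \citet{BM}. Note that $\rho\circ\varphi=\rho$ for valid $\varphi$.

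\begin{lemma}\label{lem:sound}
Let $*$ be an operator for $\Lambda$, and let every state $K$ be assigned faithful rankings $\rho^K_x$, $x\in\Ag$. Suppose that, for all states and inputs,
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\rho_a^{K*\B_a\varphi}=\rho_a^K\circ\varphi$;
\item $K*\B_a\varphi$ depends on $\varphi$ only through $[\varphi]$, and is $K$ if $\varphi$ is valid;
\item $K$ and $K*\B_a\varphi$ agree on all $\B_x\chi$ with $x\ne a$ and $\chi\in\Gamma$;
\item $\B_a\varphi\in(K*\B_a\varphi)*\B_b\psi$ whenever $b\ne a$.
\end{enumerate}
Then $*$ satisfies the postulates $\Gamma$-strongly. If $*$ is private, then (C1) and (C2) suffice, with $\Gamma=\Lang^C$. For the class \textup{\textsf{K}} and $\Lambda=\Lang^0$, this needs no assumption on $\Prop$ or on the size of the structures.
\end{lemma}

To write rankings down, fix a linear order $\ll$ on the types in which every non-empty $[\varphi]$ has a least element. For countably many types we use an enumeration. A finite or infinite sequence of sets of types defines a ranking $r(D_0,D_1,\dots)$ as follows. Types are ordered by the index of the first set containing them, and the types in no set come last, ordered by $\ll$. The latter have no ties. Hence, for $\rho=r(D_0,D_1,\dots)$,
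\begin{equation}\label{eq:seq}
\rho\circ\varphi=r\big(\textstyle\min_\rho\varphi,\ D_0\cap[\varphi],\ D_0,\ D_1\cap[\varphi],\ D_1,\ \dots\big).
\end{equation}
A \emph{list ranking} is one given by a finite sequence of finite sets. Its minima are finite, and by \eqref{eq:seq} its revisions are list rankings. For a finite non-empty set $S$ and a list ranking $\rho=r(D_0,\dots,D_j)$, let $\rho{\uparrow}S=r(S,D_0,\dots,D_j)$. This moves $S$ to the front, so $\rho{\uparrow}S=\rho$ if $S=\min_\rho\top$.

In Sections~\ref{sec:layer} to~\ref{sec:limits}, every operator that we construct returns $K$ if $\varphi$ is valid. We describe only the other case.

\section{A Revision Operator for First-Degree Beliefs}\label{sec:layer}

We start with the original setting: the class is \textsf{K} and $\Lambda=\Lang^0$. In this section, $\Prop$ and the structures may be of any size. The idea is to keep the ranking of an agent in her iterated beliefs about herself.

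Well-order $\Prop$, and let $\ll$ be the lexicographic order on valuations, with false before true. Every satisfiable $\varphi$ has a least model, namely the least of its finitely many models that falsify all propositions not occurring in $\varphi$. For a state $K=(M,s)$ and $i\ge0$, let
\[ D_i(K)=\{\nu\mid \nu\models\chi\text{ for all }\chi\in\Lang^0\text{ with }\B_a^{i+1}\chi\in K\},\qquad \rho_a^K=r(D_0(K),D_1(K),\dots), \]
where $\B_a^{i+1}$ is $\B_a$ repeated $i+1$ times.

We define the \emph{layered revision} $K\lay\B_a\varphi$ as follows. Form the sequence in \eqref{eq:seq} for $\rho_a^K$, delete from each set the members of earlier sets, and drop the empty sets. Call the remaining sets $L_0,L_1,\dots$ the \emph{layers}. Then add to $M$:
\begin{itemize}
\item a new world for each valuation in each layer;
\item links, for all agents, from every world of a layer to every world of the next layer, where a last layer counts as its own next layer;
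\item a new true world $s'$ with $\pi(s')=\pi(s)$, whose $a$-successors are the worlds of $L_0$ and whose $x$-successors, for $x\ne a$, are those of $s$.
\end{itemize}

As an example, let $a$ have two successors, with valuations $\{p,q\}$ and $\emptyset$, each of which has the same two $a$-successors. Revision by $\B_ap$ yields the layers $\{\{p,q\}\}$ and $\{\emptyset\}$, so $a$ believes $q$, as Vacuity demands. A further revision by $\B_a\neg p$ retrieves the second layer, so $a$ believes $\neg q$, as DP2 demands.

\begin{theorem}\label{th:layer}
On arbitrary Kripke structures with consistent agents, and for satisfiable first-degree inputs, $\lay$ is invariant and private and satisfies all the postulates. If the initial structure has a finite set $W$ of worlds, then after $t$ revisions at most $(n+1)|W|+t+1$ worlds are reachable.
\end{theorem}

\begin{proof}
The operator is private because the old structure is untouched and $R_x(s')=R_x(s)$ for $x\ne a$. The layers, and with them the formulas $\B_a\chi$ that hold at $s'$, are determined by $[\varphi]$ and the belief set of $K$. This gives invariance and (C2).

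The set $D_0(K)$ contains the valuations of all $a$-successors, so it is non-empty. It follows that $\B_a\chi\in K$ iff $D_0(K)\subseteq[\chi]$, so $\rho^K_a$ is faithful.

For (C1), call a set of valuations \emph{closed} if it is the set of models of some subset of $\Lang^0$. Singletons are closed, and so are finite unions and intersections of closed sets. The set $\min_{\rho^K_a}\varphi$ is a singleton or of the form $D_i(K)\cap[\varphi]$. Hence all terms of the sequence \eqref{eq:seq} are closed. So is each $L_0\cup\dots\cup L_i$, being a finite union of such terms.

Let $K'=K\lay\B_a\varphi$. By construction, $D_i(K')$ is the least closed superset of $L_i$, where an index beyond the last layer denotes the last layer. Therefore
\[ L_i\subseteq D_i(K')\subseteq L_0\cup\dots\cup L_i. \]
It follows that $\rho_a^{K'}=r(L_0,L_1,\dots)=\rho_a^K\circ\varphi$, and Lemma~\ref{lem:sound} applies.

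Finite sets are closed. For finite $W$, the set $\bigcup_iD_i$ of each agent therefore starts with at most $|W|$ members. It gains at most one member when that agent revises, and none otherwise. Only the true world, worlds of $W$, and the latest layers of each agent are reachable, which gives the bound.
\end{proof}

\section{Revision Operators for Higher-Degree Beliefs}\label{sec:higher}

Layered revision overwrites the higher-degree beliefs of the revising agent, and it does not preserve introspection. We now return to finite structures in any of the four classes and give two operators that stay within the class and treat nested beliefs according to the postulates.

\paragraph{Inputs of bounded depth}
Let $\Lambda=\Lang^k$ and assume the hypotheses of Lemma~\ref{lem:room}. There are finitely many rankings. For each agent $a$ and ranking $\rho$, choose a set $\mathit{code}_a(\rho)$ that consists of one $a$-view containing $\tau$ for each type $\tau\in\min_\rho\top$. By Lemma~\ref{lem:room}, the codes of $a$ can be chosen pairwise disjoint. Choose $m\ge k$ so large that, for each $a$, the finitely many views in her codes have distinct $\Lang^m$-types.

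Let $T_a(K)$ be the set of $\Lang^m$-types of the $a$-successors of $K$. If $T_a(K)$ is the set of $\Lang^m$-types of $\mathit{code}_a(\rho)$, then $\rho$ is unique and we put $\rho^K_a=\rho$. Otherwise, let $\rho_a^K$ be any faithful ranking chosen as a function of $T_a(K)$. Define $K*\B_a\varphi$ by replacing $S_a(K)$ with $\mathit{code}_a(\rho_a^K\circ\varphi)$.

\begin{theorem}\label{th:bounded}
Suppose that $O_a\ne\emptyset$, and that $k=0$ or the class is serial. Then there is a private invariant operator for $\Lang^k$ that satisfies the postulates $\Lang^C$-strongly.
\end{theorem}

\begin{proof}
The operator just defined changes only $S_a$, and the new set depends only on $S_a(K)$ and $[\varphi]$. So it is private and invariant and satisfies (C2). If $T_a(K)$ matches $\mathit{code}_a(\rho)$, then the $\Lang^k$-types of the $a$-successors form $\min_\rho\top$, because $m\ge k$. Hence every $\rho_a^K$ is faithful. The revised state matches $\mathit{code}_a(\rho_a^K\circ\varphi)$, which gives (C1). Now apply Lemma~\ref{lem:sound}.
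\end{proof}

\paragraph{Inputs of unbounded depth}
If inputs can have any depth, they can inspect all the beliefs of the revising agent. We then store the rankings in one extra view of another agent, the \emph{carrier}. The difficulty is (C4): the extra view must not undo an input that the carrier has just accepted. With two agents, we make the extra view agree with an old one up to the depth of that input. With three, we choose a carrier who has not just revised.

\begin{theorem}\label{th:unbounded}
Let $d\ge0$, with $d=0$ if the class is not serial. There is an invariant operator for $\Lambda$ that satisfies the postulates $\Lang^d$-strongly in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $n=2$, the class is serial, and $\Lambda=\Lang^\omega$;
\item $n\ge3$ and $\Lambda=\Lang^C$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the $\Lambda$-types are the views. A \emph{record} is a triple $(z,e,(\rho_x)_{x\in\Ag})$ consisting of an agent, a natural number, and a list ranking for each agent. There are countably many records. Fix an enumeration of the pairs $(x,u)$, where $u$ is an $x$-view.

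\emph{Labelling.} We label these pairs by records so that the following holds. If an $\Lang^j$-type $\tau$ for $x$ is contained in infinitely many views, then every record labels infinitely many pairs $(x,w)$ with $\tau\subseteq w$. To do so, list the countably many combinations of such $x$, $\tau$ and a record, each infinitely often. At each step, give the record to the first unlabelled pair $(x,w)$ with $\tau\subseteq w$. Label any remaining pairs arbitrarily.

The \emph{record of a state} $K$ is the label of the last of the finitely many pairs $(x,u)$ with $u\in S_x(K)$. If this record is $(z,e,(\rho_x)_x)$, put $\rho_x^K=\rho_x{\uparrow}S_x(K)$. These rankings are faithful.

\emph{The operator.} To revise this state by $\B_a\varphi$, choose a carrier $c$ and a depth $e'$:
\begin{itemize}
\item In case (i), $c$ is the agent other than $a$, and $e'$ is the maximum of $d$, $e$, and the least depth of an $a$-formula equivalent to $\varphi$.
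\item In case (ii), $c$ is the first agent outside $\{a,z\}$ in a fixed order of $\Ag$, and $e'=d$.
\end{itemize}
Put $\rho'_a=\rho_a^K\circ\varphi$ and $S'_a=\min_{\rho_a^K}\varphi$. For $x\neq a$, put $\rho'_x=\rho_x^K$ and $S'_x=S_x(K)$. Let $\tau$ be the $\Lang^{e'}$-type of the first view in $S_c(K)$. Let $(c,w)$ be the first pair that satisfies $\tau\subseteq w$, has the label $(a,e',(\rho'_x)_x)$, and comes after all pairs $(x,u)$ with $u\in S'_x$. It exists by Lemma~\ref{lem:room} and the labelling. The state $K'=K*\B_a\varphi$ has the true valuation of $K$ and the sets $S'_x$, except that $w$ is added to $S'_c$.

\emph{Verification.} The construction uses only $a$, $[\varphi]$, the true valuation and the sets $S_x(K)$. This gives invariance and (C2). The record of $K'$ is $(a,e',(\rho'_x)_x)$, so $\rho_a^{K'}=\rho'_a{\uparrow}S'_a=\rho'_a$, which is (C1). Since $e'\ge d$, the view $w$ contributes no new $\Lang^d$-type, and (C3) follows from Lemma~\ref{lem:views}(ii).

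For (C4), revise $K'$ by $\B_b\psi$ with $b\ne a$. The claim is immediate if $\varphi$ or $\psi$ is valid, so assume that neither is. We have $S_a(K')\subseteq[\varphi]$. In case (ii), the record of $K'$ names $a$, so the new carrier is not $a$ and $S_a$ is unchanged. In case (i), the new carrier is $a$, and the new depth is at least $e'$. The added view thus has the same $\Lang^{e'}$-type as a member of $S_a(K')$. As $\varphi$ is equivalent to an $a$-formula of $\Lang^{e'}$, the added view lies in $[\varphi]$. In both cases $\B_a\varphi$ survives, and Lemma~\ref{lem:sound} applies.
\end{proof}

\section{Limits of Iterated MBR}\label{sec:limits}

We next show that the two constructions cover every case in which an invariant operator exists. The arguments use only the default, first-degree form of the postulates.

Let $F_x(K)$ be the set of valuations of the $x$-successors of $K$, and $F_x(K|\varphi)$ the set of valuations of those that satisfy $\varphi$. Then $K\subseteq K'$ iff $F_x(K')\subseteq F_x(K)$ for all $x$. Fix four distinct valuations $\nu_0,\dots,\nu_3$. The states used in our counterexamples all have the same true valuation, and they exist by Lemma~\ref{lem:views}(i).

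Part (iii) of the next lemma adapts the argument of \citet{FL}. It says that a revised state must remember the possibilities that were discarded.

\begin{lemma}\label{lem:recall}
Let $*$ be an invariant operator that satisfies the postulates, and let $\B_a\varphi$ and $\B_a\psi$ be inputs.
\begin{enumerate}[label=(\roman*)]
\item If $F_a(K|\varphi)\ne\emptyset$, then $F_a(K*\B_a\varphi)=F_a(K|\varphi)$.
\item $F_x(K*\B_a\varphi)=F_x(K)$ for $x\ne a$.
\item Suppose that $K*\B_a\varphi\equiv K'*\B_a\varphi$ and $\vdash\psi\to\neg\varphi$. If $F_a(K|\psi)$ and $F_a(K'|\psi)$ are non-empty, then they are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
Inclusion and Vacuity give (i), and they give (ii) if $\B_a\neg\varphi\notin K$. If $\B_a\neg\varphi\in K$, then $\B_a\neg\varphi$ is an input to which the case just proved applies. Using Inclusion twice and then DP2, we get
\[ F_x(K)\subseteq F_x(K*\B_a\varphi)\subseteq F_x((K*\B_a\varphi)*\B_a\neg\varphi)=F_x(K*\B_a\neg\varphi)=F_x(K). \]
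For (iii), DP2 and (i) give $F_a(K|\psi)=F_a((K*\B_a\varphi)*\B_a\psi)$, and likewise for $K'$. The right-hand sides are equal by invariance.
\end{proof}

\paragraph{Inputs that single out a view}
Call $\Lambda$ \emph{sharp} if, for each agent $a$ and valuation $\nu$, some $a$-formula $\delta^a_\nu\in\Lambda$ entails $\nu$ and holds in exactly one $a$-view $u^a_\nu$. This happens in three cases:
\begin{itemize}
\item $O_a=\emptyset$. Take $\delta_\nu^a=\nu$.
\item The class is not serial and $\Lambda\supseteq\Lang^1$. Take $\delta^a_\nu=\nu\wedge\bigwedge_{x\in O_a}\B_x\bot$.
\item The class is serial and $\Lambda=\Lang^C$. Take $\delta^a_\nu=\nu\wedge\bigwedge_{x\in O_a}\B_x(\nu\wedge\CB\nu)$. This fixes the view, because in a serial structure every world satisfying $\nu\wedge\CB\nu$ is bisimilar to a single $\nu$-world with loops for all agents.
\end{itemize}

\begin{lemma}\label{lem:sharp}
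Let $\Lambda$ be sharp, and let $*$ be an invariant operator for $\Lambda$ that satisfies the postulates. Then $*$ is not private, and $n\ge3$.
\end{lemma}

\begin{proof}
Suppose that $*$ is private. Take states $K_1,K_2$ that differ only in $S_a$, with $F_a(K_i)=\{\nu_i\}$. Revising either by $\B_a\delta^a_{\nu_0}$ gives $S_a=\{u^a_{\nu_0}\}$, so the results are equivalent. Lemma~\ref{lem:recall}(iii) with $\psi=\neg\nu_0$ yields $\nu_1=\nu_2$, a contradiction. For $n=1$ every operator is private, so it remains to exclude $\Ag=\{a,b\}$ with $a\neq b$.

For $i=1,2,3$, take a state $K_i$ with $S_a(K_i)=\{u^a_{\nu_1},u^a_{\nu_2}\}$ and $F_b(K_i)=\{\nu_i\}$. Let $\beta=\delta^b_{\nu_0}$. We shall choose inputs $\B_a\varphi_i$ such that, for
\[ K_i'=K_i*\B_a\varphi_i\quad\text{and}\quad K''_i=K'_i*\B_b\beta, \]
the set $S_a(K''_i)$ is $\{u^a_{\nu_1}\}$ or $\{u^a_{\nu_2}\}$. By Lemma~\ref{lem:recall}(ii), $K_i*\B_b\beta$ has an $a$-successor $v$ with valuation $\nu_1$. We distinguish two cases.
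\begin{enumerate}
\item The world $v$ satisfies $\delta^a_{\nu_1}$. Let $\varphi_i=\delta^a_{\nu_1}$. By IN, $\B_a\varphi_i\in K''_i$, so $S_a(K''_i)=\{u^a_{\nu_1}\}$.
\item The world $v$ does not satisfy $\delta^a_{\nu_1}$. Let $\varphi_i=(\nu_1\wedge\neg\delta^a_{\nu_1})\vee\delta^a_{\nu_2}$. Since $v$ satisfies $\varphi_i$, IN again gives $\B_a\varphi_i\in K''_i$. Moreover $F_a(K_i|\varphi_i)=\{\nu_2\}$, so $F_a(K''_i)=F_a(K'_i)=\{\nu_2\}$ by Lemma~\ref{lem:recall}(i) and (ii). Every $a$-successor of $K''_i$ thus satisfies $\varphi_i\wedge\nu_2$, and hence $\delta^a_{\nu_2}$. So $S_a(K''_i)=\{u^a_{\nu_2}\}$.
\end{enumerate}
By Success, $S_b(K''_i)=\{u^b_{\nu_0}\}$ for all $i$. Hence $K''_i\equiv K''_j$ for some $i\ne j$. But $F_b(K'_i)=\{\nu_i\}$ and $F_b(K'_j)=\{\nu_j\}$ by Lemma~\ref{lem:recall}(ii). This contradicts Lemma~\ref{lem:recall}(iii), applied to agent $b$, the states $K'_i$ and $K'_j$, and the formulas $\beta$ and $\neg\nu_0$.
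\end{proof}

\paragraph{Side effects on other agents}
Even without sharpness, inputs of unbounded depth force information about the revising agent into the beliefs of the others.

\begin{lemma}\label{lem:leak}
Let $O_a\ne\emptyset$ and $\Lambda\supseteq\Lang^\omega$, and let $*$ be an invariant operator for $\Lambda$ that satisfies the postulates. Then there are a first-degree input $\B_a\varphi$ and states $K_1,K_2,\dots$, differing only in $S_a$, such that the tuples $(S_x(K_j*\B_a\varphi))_{x\ne a}$ are pairwise distinct.
\end{lemma}

\begin{proof}
Take $a$-views $u_1,u_2,u_3$ with valuations $\nu_1,\nu_2,\nu_3$. By Lemma~\ref{lem:room}, there are distinct $a$-views $w_1,w_2,\dots$ with valuation $\nu_0$. Let $S_a(K_j)=\{u_1,u_2,u_3,w_j\}$, keep the other sets $S_x$ fixed, and let $\varphi=\nu_1\vee\nu_2$.

We claim that $S_a(K_j*\B_a\varphi)=\{u_1,u_2\}$. By Lemma~\ref{lem:recall}(i), the valuations in this set are exactly $\nu_1$ and $\nu_2$. If the claim fails, we may assume by symmetry that the set contains a view $w\ne u_1$ with valuation $\nu_1$. Pick $\chi\in w\setminus u_1$ and let $\psi=(\nu_1\wedge\chi)\vee\nu_2$. By Lemma~\ref{lem:recall}(i),
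\[ F_a(K_j*\B_a\psi)=\{\nu_2\}\quad\text{and}\quad\nu_1\in F_a((K_j*\B_a\varphi)*\B_a\psi). \]
As $\psi$ entails $\varphi$, this contradicts DP1, and the claim follows.

If the tuples coincided for some $i\ne j$, the claim would give $K_i*\B_a\varphi\equiv K_j*\B_a\varphi$. Pick $\chi'\in w_i\setminus w_j$ and let $\psi'=\nu_3\vee(\nu_0\wedge\chi')$, which entails $\neg\varphi$. Then $F_a(K_i|\psi')=\{\nu_0,\nu_3\}$ and $F_a(K_j|\psi')=\{\nu_3\}$, contrary to Lemma~\ref{lem:recall}(iii).
\end{proof}

We can now prove the classification.

\begin{theorem}\label{th:main}
Let $\Prop$ be finite with $|\Prop|\ge2$. Consider the finite structures of one of the classes \textup{\textsf{K}}, \textup{\textsf{K45}}, \textup{\textsf{KD}}, \textup{\textsf{KD45}}, with states, inputs and operators as in Section~\ref{sec:basic}. An invariant operator for $\Lambda$ that satisfies all the postulates exists iff $n$ is at least the corresponding entry of Table~\ref{tab:main}. A private one exists iff, in addition, the entry has no dagger.
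\end{theorem}

\begin{proof}
For an entry without a dagger, $n$ reaches the entry iff $O_a\ne\emptyset$. In that case Theorem~\ref{th:bounded} provides a private operator. Otherwise $n=1$ and $\Lambda$ is sharp, so there is no operator by Lemma~\ref{lem:sharp}.

For an entry with a dagger, an operator exists for $n\ge3$: restrict the one of Theorem~\ref{th:unbounded}(ii) to inputs from $\Lambda$. At the entries $3^\dagger$ the language is sharp, so Lemma~\ref{lem:sharp} excludes both $n\le2$ and privacy.

At the entries $2^\dagger$, Theorem~\ref{th:unbounded}(i) covers $n=2$. Privacy is excluded by Lemma~\ref{lem:leak} if $O_a\ne\emptyset$, and by Lemma~\ref{lem:sharp} otherwise. This also excludes $n=1$, where every operator is private.
\end{proof}

All of these obstacles disappear if either invariance or DP2 is given up. Part~(ii) below applies to views the linear revision of \citet{ST}, which is an instance of the operators of \citet{FL}.

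\begin{theorem}\label{th:relax}
For each of the four classes and every $n\ge1$, there are
\begin{enumerate}[label=(\roman*)]
\item a private operator for $\Lang^C$, not invariant, that satisfies the postulates $\Lang^C$-strongly;
\item a private invariant operator for $\Lang^C$ that satisfies all postulates except DP2 $\Lang^C$-strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $h$ map the positive integers to the tuples $(\rho_x)_{x\in\Ag}$ of list rankings, taking every value infinitely often. For a state with set of worlds $W$, put $\rho^K_x=h(|W|)_x{\uparrow}S_x(K)$. To revise, replace $S_a(K)$ by $\min_{\rho_a^K}\varphi$. Then add unreachable worlds, each with loops for all agents, until $h$ returns the tuple $(\rho_x^K)_x$ with $\rho_a^K$ replaced by $\rho^K_a\circ\varphi$. This operator is private and satisfies (C1) and (C2), so Lemma~\ref{lem:sound} applies. By Theorem~\ref{th:main} it is not invariant.

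(ii) Let $f(\varphi)$ be the $\ll$-least view in $[\varphi]$, and let $S=S_a(K)$. Replace $S$ by $S'=S\cap[\varphi]$ if this is non-empty, and by $S'=\{f(\varphi)\}$ otherwise. This operator is private and invariant and satisfies (C2)--(C4). Since $S'=\min_{r(S)}\varphi$, it also satisfies equation~\eqref{eq:min} of the appendix. The proof of Lemma~\ref{lem:sound} needs (C1) beyond that equation only for DP1, DP2 and IN with $a=b$. So it remains to check these instances of DP1 and IN.

For DP1, let $[\psi]\subseteq[\varphi]$. If $S$ meets $[\psi]$, both sides have $S_a=S\cap[\psi]$. Otherwise both have $S_a=\{f(\psi)\}$, because $S'$ can then meet $[\psi]$ only if $S'=\{f(\varphi)\}$ and $f(\varphi)=f(\psi)$.

For IN, the conclusion is clear if $S'$ meets $[\psi]$, since $S'\subseteq[\varphi]$. Otherwise the second revision gives $\{f(\psi)\}$, and $S\cap[\varphi]\cap[\psi]=\emptyset$. The premise of IN then forces $S\cap[\psi]=\emptyset$ and $f(\psi)\in[\varphi]$.
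\end{proof}

\section{Event Model-Based Revision}\label{sec:event}

We finally ask when the postulates can be met with event models \citep{BMS,BEK}. An \emph{event model} has a finite set of events with relations $E_x$. Each event $\eta$ has a precondition in $\Lang^C$ and an effect that maps valuations to valuations. The \emph{product} with $M$ has the worlds $(u,\eta)$ such that $u$ satisfies the precondition of $\eta$. The valuation of $(u,\eta)$ is the effect of $\eta$ applied to $\pi(u)$, and its $x$-successors are the worlds in $R_x(u)\times E_x(\eta)$.

An \emph{event model operator} is an operator given by one event model with designated events for each input. In every state, the precondition of exactly one designated event $\sigma$ holds, and the result is the product with true world $(s,\sigma)$. The pairs $((u,\eta),(u',\eta))$ with $u$ bisimilar to $u'$ form a bisimulation between products. Hence every event model operator is invariant.

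The operator $*_{\mathrm{rb}}$ of \citet{TS} is of this kind. In the absence of inference rules, it keeps all $a$-successors and overwrites the literals of the input in each of them. In the example of Section~\ref{sec:layer}, revision by $\B_ap$ thus turns the valuations $\{p,q\}$ and $\emptyset$ into $\{p,q\}$ and $\{p\}$. We have $\B_a\neg p\notin K$ and $\B_aq\in K+\B_ap$, but $\B_aq\notin K*_{\mathrm{rb}}\B_ap$. So Vacuity fails. The next theorem shows that no other choice of finite event models works on all Kripke structures, while one does on serial structures. The positive part uses the device of \citet{DK} of generating a prescribed structure through effects.

\begin{theorem}\label{th:event}
In the setting of Theorem~\ref{th:main}, an event model operator for $\Lambda$ that satisfies all the postulates exists iff the class is serial, $O_a\ne\emptyset$, and $\Lambda=\Lang^k$ for some $k\geq 0$. It can then be chosen to be private and to satisfy them $\Lang^C$-strongly.
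\end{theorem}

\begin{proof}
(\emph{Sufficiency}) We implement the operator $*$ of Theorem~\ref{th:bounded}. Let $\epsilon$ be an event with precondition $\top$, the identity as effect, and $E_x(\epsilon)=\{\epsilon\}$ for all $x$. For valid $\varphi$, use $\epsilon$ alone.

Now let $\varphi$ not be valid. The ranking $\rho^K_a$ depends only on $T_a(K)$, and each $\Lang^m$-type is defined by a formula. So for each ranking $\rho$ there is a formula $\gamma_\rho$ that holds in exactly the states with $\rho_a^K=\rho$. Choose disjoint states $(N_\rho,t_\rho)$ with $S_a=\mathit{code}_a(\rho\circ\varphi)$. The events are:
\begin{itemize}
\item the event $\epsilon$;
\item the worlds $t$ of all $N_\rho$, with their links, precondition $\top$, and constant effect $\pi(t)$;
\item for each $\rho$, a designated event $\sigma_\rho$ with precondition $\gamma_\rho$ and the identity as effect, where $E_a(\sigma_\rho)=R_a(t_\rho)$ and $E_x(\sigma_\rho)=\{\epsilon\}$ for $x\ne a$.
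\end{itemize}
The relations $E_x$ are serial, and they are introspective if the class is. Every event with an incoming link has precondition $\top$, so the $x$-successors of $(u,\eta)$ are all of $R_x(u)\times E_x(\eta)$. Hence the product belongs to the class.

Each $(u,\epsilon)$ is bisimilar to $u$. Since $M$ is serial, each $(u,t)$ is bisimilar to $t$. For $\rho=\rho_a^K$, the world $(s,\sigma_\rho)$ therefore has the same valuation and the same sets $S_x$ as $K*\B_a\varphi$. As $*$ is invariant, the two operators give equivalent states after every sequence of inputs. Privacy and the postulates carry over.

(\emph{Necessity}) Let $*$ be an event model operator that satisfies the postulates. Theorem~\ref{th:main} gives $O_a\ne\emptyset$.

Suppose that $\Lambda\supseteq\Lang^\omega$. Products respect bisimilarity. By Lemma~\ref{lem:views}(iii), for a fixed input the set $S_x(K*\B_a\varphi)$ is therefore determined by $S_x(K)$ and the designated event that applies. As there are finitely many events, this contradicts Lemma~\ref{lem:leak}.

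Suppose that the class is not serial. Let $u^x_\nu$ be the $x$-view of a world with valuation $\nu$ that has no $y$-successor for any $y\in O_x$. For $i=1,2$, let $S_a(K_i)=\{u^a_{\nu_0},u^a_{\nu_i}\}$, and let $S_x(K_i)=\{u^x_{\nu_0}\}$ for $x\ne a$. By the definition of the product, the $x$-successors of $K_i*\B_a\nu_0$ again have no $y$-successors for $y\in O_x$. By Lemma~\ref{lem:recall}(i) and (ii), they all have valuation $\nu_0$. So $S_x(K_i*\B_a\nu_0)=\{u^x_{\nu_0}\}$ for every $x$, and the two results are equivalent. Lemma~\ref{lem:recall}(iii) with $\psi=\neg\nu_0$ gives $\nu_1=\nu_2$, a contradiction.
\end{proof}

\section{Discussion and Outlook}

For consistent agents and satisfiable first-degree inputs, the postulates of \citet{TS} can all be met by an operator that sees only the belief set of a single Kripke model. For finite models in four standard classes, we have determined when this remains possible with nested and common beliefs, when it is possible privately, and when it is possible with event models.

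DP2 requires a state to remember discarded possibilities. Plausibility models \citep{BS} have a separate component for this purpose, and Theorem~\ref{th:relax}(i) imitates one with unreachable worlds. An invariant operator has only the beliefs themselves available. Our operators accordingly use nested beliefs as storage, and we do not claim that the beliefs so used have a natural reading. In particular, Theorem~\ref{th:unbounded} is an existence result, with no bound on the size of the revised model. Lemma~\ref{lem:leak} shows that its side effects on other agents cannot be avoided, although on serial structures they can be pushed beyond any prescribed depth.

\citet{TS} mention a variant of DP2 whose premise is that $a\ne b$ and $(\B_b\psi\to\B_a\neg\varphi)\in K$. This variant cannot be combined with Success, Inclusion and Vacuity. If both agents are undecided about $p$, the premise holds for $\varphi=\psi=p$. Yet these three postulates put $\B_ap$ into $(K*\B_ap)*\B_bp$ and keep it out of $K*\B_bp$.

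Two questions remain. Our argument against two agents in Lemma~\ref{lem:sharp} uses Independence, and we do not know whether the entries $3^\dagger$ persist without it. Also, an input here changes the beliefs of one agent. Announcements observed by several agents would need postulates of their own, and it would be interesting to see whether similar thresholds arise for them.

\appendix
\section*{Proofs}

\subsection*{States and Views (Lemma~\ref{lem:views})}

(i) For each agent $x$ and each $u\in S_x$, take a finite structure of the class with a world $w_{x,u}$ whose $x$-view is $u$. Form the disjoint union of these structures. Add a world $t_{x,u}$ with the valuation of $w_{x,u}$ and with $R_y(t_{x,u})=R_y(w_{x,u})$ for all $y\in O_x$. Then $t_{x,u}$ has the $x$-view $u$. Add a true world $s$ with valuation $\nu$ and $R_x(s)=\{t_{x,u}\mid u\in S_x\}$. If the class is introspective, also put $R_x(t_{x,u})=R_x(s)$. Every successor set of a new world is now either copied from an old world or equal to the non-empty set $R_x(s)$ of the agent concerned. So seriality and introspection are preserved.

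(ii) Suppose that the sets of types are equal. Then the states agree on $\B_x\chi$ for all $x$-formulas $\chi\in\Gamma$, which suffices if $x\in O_x$. In the introspective case we use induction on the depth of $\chi$. Consider the subformulas $\B_x\chi'$ of $\chi$ that lie outside the scope of any belief operator. By introspection, each has the same truth value at all $x$-successors as at the true world. By induction, this value is the same in both states. Replacing these subformulas by their truth values gives an $x$-formula of $\Gamma$ that agrees with $\chi$ at all $x$-successors of both states. Hence the states agree on $\B_x\chi$.

Conversely, suppose that a type occurs among the $x$-successors of $K$ but not of $K'$. Some finite conjunction $\theta$ of its members fails at all $x$-successors of $K'$. Then $\B_x\neg\theta$ is in $K'$ but not in $K$.

(iii) Let two worlds agree on all $\B_x\chi$ with $\chi\in\Lang^\omega$. Suppose that an $x$-successor $v$ of one is bisimilar to no $x$-successor of the other. By the Hennessy--Milner theorem and finiteness, some $\theta\in\Lang^\omega$ holds at $v$ and fails at all $x$-successors of the other world. Then $\B_x\neg\theta$ separates the two worlds, a contradiction. So their $x$-successors match up to bisimilarity, and the two worlds agree on all $\B_x\chi$ with $\chi\in\Lang^C$. Together with (ii), this proves the first claim. Applied to every $x\in O_a$, it proves the second. \qed

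\subsection*{Infinitely Many Views per Type (Lemma~\ref{lem:room})}

If $O_a\ne\emptyset$ for one agent, then this holds for all. We use induction on $k$, for all agents at once. For $b\in O_a$, the $a$-view of the true world of a state determines its valuation and, by Lemma~\ref{lem:views}(ii), its set $S_b$.

Let $k=0$. By this observation and Lemma~\ref{lem:views}(i), for each valuation there are at least as many $a$-views with that valuation as there are $b$-views. Suppose that some agent has finitely many views, and let $a$ have the fewest. Since there are several valuations, $a$ has more views than any $b\in O_a$, a contradiction. So every agent has infinitely many views, and hence infinitely many with each valuation.

For the inductive step, the class is serial, so every pointed structure is a state. Let the given $\Lang^{k+1}$-type be that of the true world of $K$. Pick $b\in O_a$ and $v\in S_b(K)$. By induction, infinitely many $b$-views $w\notin S_b(K)$ have the same $\Lang^k$-type as $v$. Let $K_w$ arise from $K$ by adding $w$ to $S_b(K)$. By Lemma~\ref{lem:views}(ii), $K_w$ and $K$ agree on $\Lang^{k+1}$. The sets $S_b(K_w)$ are distinct, so the true worlds of the states $K_w$ have distinct $a$-views. \qed

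\subsection*{Rankings and the Postulates (Lemma~\ref{lem:sound})}

For a single revising agent, the argument is the usual one for total preorders \citep{KM,DP,BM}. Let $\rho=\rho_a^K$. The least elements of $\rho\circ\varphi$ are $\min_\rho\varphi$. By (C1) and faithfulness, for all $a$-formulas $\chi\in\Lambda$,
\begin{equation}\label{eq:min}
\B_a\chi\in K*\B_a\varphi\iff\textstyle\min_\rho\varphi\subseteq[\chi].
\end{equation}

We also need to analyze the premises that involve $\vdash$. There are states in which all successors of each agent have one freely chosen type. This follows from Lemma~\ref{lem:views}(i), and it is immediate for \textsf{K} and $\Lang^0$ without any finiteness. Hence, for an input $\B_b\psi$ and an $a$-formula $\chi\in\Lambda$,
\begin{equation}\label{eq:prem}
\vdash\B_b\psi\to\B_a\chi\quad\text{implies}\quad
(a=b\text{ and }[\psi]\subseteq[\chi])\ \text{ or }\ (a\ne b\text{ and $\chi$ is valid}).
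\end{equation}

\paragraph{Closure, Consistency 1 and 2}
These hold because the result is a state.

\paragraph{Success}
This is \eqref{eq:min} with $\chi=\varphi$. For a private operator, Success implies (C4), and (C3) holds with $\Gamma=\Lang^C$.

\paragraph{Extensionality}
By \eqref{eq:prem}, either $a=b$ and $[\varphi]=[\psi]$, or both formulas are valid. Apply (C2).

\paragraph{Superexpansion and Subexpansion}
For agents other than $a$, both sides agree with $K$ by (C3). By \eqref{eq:exp} and \eqref{eq:min}, $\B_a\chi$ is in $(K*\B_a\varphi)+\B_a\psi$ iff $(\min_\rho\varphi)\cap[\psi]\subseteq[\chi]$. In a total preorder,
\[ \textstyle(\min_\rho\varphi)\cap[\psi]\subseteq\min_\rho(\varphi\wedge\psi), \]
with equality if the left-hand side is non-empty. The inclusion gives Superexpansion. By \eqref{eq:min}, the left-hand side is non-empty iff $\B_a\neg\psi\notin K*\B_a\varphi$, which gives Subexpansion.

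\paragraph{Inclusion and Vacuity}
By (C2), these are the two preceding postulates with $\top$ as the first formula.

\paragraph{DP1 and DP2}
Let $a\ne b$. By \eqref{eq:prem}, the premise of DP1 makes $\varphi$ valid, so both sides are equal by (C2). The premise of DP2 would make $\neg\varphi$ valid, which is impossible for an input.

Let $a=b$. By \eqref{eq:prem}, $[\psi]$ lies within $[\varphi]$ or within $[\neg\varphi]$. On each of these two sets, $\rho\circ\varphi$ agrees with $\rho$. Hence $\min_{\rho\circ\varphi}\psi=\min_\rho\psi$. By (C1) and \eqref{eq:min}, both sides agree for $a$. By (C3), they agree for the other agents.

\paragraph{Independence}
For $a\ne b$, use (C4). For $a=b$, the premise provides a type $u\in(\min_\rho\psi)\cap[\varphi]$. Every $v\in[\psi]\setminus[\varphi]$ is tied with $u$ or comes after it in $\rho$, and so comes strictly after it in $\rho\circ\varphi$. Thus $\min_{\rho\circ\varphi}\psi\subseteq[\varphi]$, and the conclusion follows from (C1) and \eqref{eq:min}.

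\paragraph{DP3 and DP4}
No state contains both $\B_a\varphi$ and $\B_a\neg\varphi$. So the premise of DP3 implies that of IN, and the conclusion of IN implies that of DP4. \qed

\end{document}
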